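# Worst-Case Gaps Between Fingerprinting Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much simple fingerprinting capacity is lost when the encoder does not know the attack, and how far the simple capacity can lie below the joint capacity. We consider binary bias-based codes, symmetric memoryless attacks obeying the marking assumption, and coalitions of size $c\to\infty$.

With simple decoding, the arcsine encoder is within a factor $(1+o(1))\sqrt{(c\ln c)/2}$ of the fully informed encoder for every attack. Every bias distribution loses this factor asymptotically against some deterministic attack. So the arcsine distribution also minimizes the worst relative loss, including the leading constant.

For a fully informed distributor, the worst deterministic attack forces a simple decoder with $n$ users to a code length $\ell\sim e\sqrt{\pi/2}\,c^{3/2}\ln n$. The largest ratio of joint to simple capacity is therefore asymptotically $2.36\sqrt c$ for deterministic attacks. For randomized attacks it is asymptotically $2c\ln 2$.

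## 1 Introduction

A distributor who fingerprints his content must choose a code before he sees how the pirates will mix their copies. He must also decide whether to examine users one at a time, which is cheap, or in groups, which is expensive. Laarhoven [1] measured the effect of both restrictions on five standard attacks. In each case, examining users one at a time costs a constant factor in the code length. Choosing the code without knowing the attack costs, numerically, a factor $O(\sqrt c)$.

We ask whether these two patterns hold for every attack, and whether a better encoder could reduce the second cost. Neither pattern holds in general, and we find the worst case of each ratio with its leading constant.

### 1.1 Model

There are $n$ users, of whom $c$ collude. All logarithms are natural.

**Encoder.** For each segment the distributor draws a bias $P$ from a distribution $F$ on $[0,1]$. Each user independently receives a $1$ with probability $P$. The arcsine distribution is $F^*(p)=\frac2\pi\arcsin\sqrt p$.

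**Collusion channel.** The colluders hold symbols $X_1,\dots,X_c$ with sum $Z$, and they output $Y=1$ with probability $\theta_Z$. An *attack* is a vector $\theta\in[0,1]^{c+1}$ satisfying the marking assumption $\theta_0=0$, $\theta_c=1$ [2]. It is *deterministic* if all its entries are $0$ or $1$.

**Decoder.** The decoder knows $\theta$. Following [1], we consider the capacities
$$
C^s(\theta)=\max_p I(X_1;Y|P=p),\qquad C^s_F(\theta)=\int I(X_1;Y|P=p)\,dF(p),
$$
$$
C^j(\theta)=\frac1c\max_p I(Z;Y|P=p).
$$
These are the fully informed simple, the partially informed simple, and the fully informed joint capacity. In [1] the partially informed encoder is $F^*$, whereas we allow any $F$, possibly depending on $c$. A capacity $C$ corresponds to a code length $\ell\sim C^{-1}\ln n$ as $n\to\infty$ with $c$ fixed. Our theorems describe these capacities as $c\to\infty$.

### 1.2 Related work

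**Fingerprinting capacities.** Tardos [3] introduced arcsine biases, and capacity games were studied by Moulin [4] and by Amiri and Tardos [5]. Huang and Moulin [6] showed, under a regularity assumption, that the uninformed capacity is asymptotically $1/(2c^2)$ and that $F^*$ is optimal. Furon and Pérez-Freire [7] studied the worst attacks against $F^*$. These results concern the smallest capacity over all attacks. They do not compare an encoder with the best encoder for the attack actually used. Informed capacities of particular attacks appear in [1, 8].

**Universal priors.** For ordinary channels with binary input, the uniform input distribution achieves at least a fraction $0.942$ of capacity [9, 10]. Our first question has the same form. Here, however, the decoder sees $P$, so the payoff is linear in $F$. What matters is how narrow a peak the payoff can have as a function of $p$.

**Group testing.** Simple decoding is known in group testing as separate decoding of items. It retains a fraction $\ln 2$ of the joint capacity for noiseless tests and for symmetric noise [1, 11]. Cheng, Jaggi and Zhou [12] proved it order-optimal for monotone noisy test functions. The extremal attacks below are not monotone.

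### 1.3 Contributions

Table 1 lists the results.

| | Five attacks of [1] | Deterministic attacks | All attacks |
|---|---|---|---|
| Largest $C^s/C^s_{F^*}$ | $O(\sqrt c)$, numerically | $\sqrt{(c\ln c)/2}$ | $\sqrt{(c\ln c)/2}$ |
| Largest $C^j/C^s$ | $O(1)$ | $e\ln 2\,\sqrt{\pi c/2}$ | $2c\ln 2$ |

*Table 1: Worst-case ratios of capacities. The last two columns hold up to a factor $1+o(1)$. Their entries in the first row cannot be improved by replacing $F^*$ with another bias distribution.*

**The cost of an uninformed encoder.** Our main result (Theorems 1 and 2) is
$$
\inf_F\,\sup_\theta\frac{C^s(\theta)}{C^s_F(\theta)}\ \sim\ \sup_\theta\frac{C^s(\theta)}{C^s_{F^*}(\theta)}\ \sim\ \sqrt{\tfrac12\,c\ln c}.
$$
The logarithm may be unexpected. The pirates can estimate a typical bias only to within $c^{-1/2}$, yet they can confine almost all leakage to a window of biases of width $(c\ln c)^{-1/2}$.

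**The cost of simple decoding.** All deterministic attacks have the same joint capacity $(\ln2)/c$ [1]. We show that their smallest simple capacity is asymptotically $e^{-1}\sqrt{2/\pi}\,c^{-3/2}$ (Theorem 3). A randomized attack can be asymptotically as strong as interleaving against a simple decoder and as weak as majority voting against a joint decoder (Theorem 4).

Two tools are borrowed. We make attacks deterministic by the rounding that Güntürk and Li [13] use for Bernstein polynomials. We also use a sinc kernel with a Gaussian multiplier, a standard device in sampling theory [14].

### 1.4 Outline

Section 2 collects estimates for the payoff and for rounding. Section 3 compares fully and partially informed encoders, and Section 4 compares joint and simple decoders. Section 5 discusses the scope of the results.

## 2 Payoffs and attacks

We write $h$ for binary entropy, $d(\cdot\|\cdot)$ for binary relative entropy, and $\varphi$ for the standard normal density. The letter $K$ denotes a positive absolute constant that may change between occurrences.

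### 2.1 The payoff function

Fix $0<p<1$ and put
$$
b_z(p)=\binom cz p^z(1-p)^{c-z},\qquad \sigma^2=cp(1-p),\qquad \xi_z=\frac{z-cp}{\sigma}.
$$
Let $a=\mathbb P(Y=1)$, $a_x=\mathbb P(Y=1|X_1=x)$, $\Delta=a_1-a_0$ and $m_j=\mathbb E[\theta_Z\xi_Z^j]$. Direct calculation gives
$$
a_1-a=(1-p)\Delta,\qquad a_0-a=-p\Delta,\qquad \frac{da}{dp}=c\Delta,\qquad m_0=a,\qquad m_1=\sigma\Delta .
$$
We work with the scaled payoff $J$ and its quadratic counterpart $\chi$:
$$
J=c\,I(X_1;Y|P=p)=cp\,d(a_1\|a)+c(1-p)\,d(a_0\|a),\qquad \chi=\frac{\sigma^2\Delta^2}{a(1-a)}.
$$

**Lemma 1.** *Let $\theta\in[0,1]^{c+1}$ and $0<a<1$.*

1. *$J\le I(Z;Y|P=p)\le h(a)$, and $J\le\chi\le m_2/(1-a)$.*
2. *If $|\Delta|\le\varepsilon a(1-a)$ with $\varepsilon\le\frac12$, then $J=(\frac12+O(\varepsilon))\chi$.*
3. *$J\ge cp(\sqrt{a_1}-\sqrt a)^2$, and $\sigma|\Delta|\le4\sqrt{aJ}+2J/\sigma$.*

*Proof.* The first inequality of part 1 holds because the $X_i$ are independent. The bounds involving $\chi$ follow from $d(x\|a)\le(x-a)^2/(a(1-a))$ and $m_1^2\le m_0m_2$.

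Part 2 follows from Taylor's formula
$$
d(x\|a)=\frac{(x-a)^2}{2y(1-y)}\quad\text{for some $y$ between $x$ and $a$.}\tag{1}
$$

For part 3, use $d(x\|a)\ge(\sqrt x-\sqrt a)^2$. This gives the first claim, and also $|\sqrt{a_x}-\sqrt a|\le\sqrt J/\sigma$ for $x=0,1$. Hence $|a_x-a|\le2\sqrt{aJ}/\sigma+J/\sigma^2$. Adding the two bounds gives the second claim. ∎

### 2.2 Rounding an attack

Given an attack $\rho$, let $R_z=\rho_0+\dots+\rho_z$ and $R_{-1}=0$. The *rounding* of $\rho$ is
$$
\theta_z=\lfloor R_z\rfloor-\lfloor R_{z-1}\rfloor .
$$
This is a deterministic attack, and $\theta_z=\rho_z$ whenever $\rho_z\in\{0,1\}$. The estimate for $m_0$ below is that of [13, Section 3.1], and the same argument handles $m_1$ and $m_2$.

**Lemma 2.** *Let $\theta$ be the rounding of $\rho$. Then $|\sum_{z\in U}(\theta_z-\rho_z)|<1$ for every interval $U$. If $\sigma\ge1$, then $|m_j(\theta)-m_j(\rho)|\le K/\sigma$ for $j=0,1,2$.*

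*Proof.* Let $u_z\in[0,1)$ be the fractional part of $R_z$. Then $\theta_z-\rho_z=u_{z-1}-u_z$, which proves the first claim. Summing by parts, with $b_{c+1}=0$, gives
$$
|m_j(\theta)-m_j(\rho)|\le\sum_{z=0}^c\Big(|b_{z+1}-b_z|\,|\xi_{z+1}|^j+b_z\,|\xi_{z+1}^j-\xi_z^j|\Big).
$$
We have $|\xi_{z+1}^j-\xi_z^j|\le K(1+|\xi_z|)/\sigma$ and
$$
b_z-b_{z+1}=\frac{z+1-(c+1)p}{(c+1)p(1-p)}\binom{c+1}{z+1}p^{z+1}(1-p)^{c-z}.
$$
A binomial variable with variance at least $1$ has a bounded third absolute moment after standardization. Both sums are therefore at most $K/\sigma$. ∎

## 3 Fully versus partially informed

### 3.1 The arcsine encoder

**Theorem 1.** *As $c\to\infty$, uniformly over all attacks,*
$$
C^s(\theta)\le(1+o(1))\sqrt{\tfrac12\,c\ln c}\ \,C^s_{F^*}(\theta).
$$

We use the coordinate in which $F^*$ is uniform. Put
$$
p(t)=\sin^2\frac{t}{2\sqrt c},\qquad A(t)=a(p(t)),\qquad T=\pi\sqrt c .
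$$
The function $A$ is entire, even and $2T$-periodic. On $[0,T]$ we have $A'=\sigma\Delta$ and $\sigma\ge\min(t,T-t)/\pi$. Regarding $J$ as a function of $t$, let $W=\int_0^TJ\,dt$. Then
$$
C^s_{F^*}=\frac{W}{\pi c^{3/2}},\qquad \frac{C^s}{C^s_{F^*}}=\pi\sqrt c\,\frac{\max J}{W}.\tag{2}
$$
Exchanging the two symbols replaces $\theta_z$ by $1-\theta_{c-z}$ and $A(t)$ by $1-A(T-t)$. It preserves $W$ and $\max J$.

The idea of the proof is that $J$ is nearly proportional to $(A')^2$ around a high peak. A function $f$ with frequencies in $[-\Omega,\Omega]$ satisfies $f(0)^2\le(\Omega/\pi)\int f^2$. We show that $A'$ behaves like such a function with $\Omega^2\approx\ln(1/W)$, and that the marking assumption keeps $W$ from being too small.

**Lemma 3.** *Let $U$ be a subinterval of $[0,T]$, or any real interval of length at most $1$. Then*
$$
\int_U|A'|\le K\Big(\sqrt{W\,|U|\,\max\nolimits_UA}+W\Big).\tag{3}
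$$
*For all real $s$ and $t$,*
$$
A(t)\le2A(s)+KW(1+|t-s|).\tag{4}
$$
*In particular $W\ge1/(K\sqrt c)$, and for $t\in[0,T]$,*
$$
A(t)\le KW(1+t),\qquad 1-A(t)\le KW(1+T-t).\tag{5}
$$

*Proof.* For $0<t\le1$ we have $cp\le\frac14$. Since $\theta_0=0$,
$$
cp\,a_1=\mathbb E[Z\theta_Z]\ge a,
$$
so $a_1\ge4a$. Thus $A$ is increasing on $[0,1]$, and there Lemma 1(3) gives $J\ge cp\,a_1/4\ge A/4$. The variation of $A$ on $[0,\frac12]$ is therefore
$$
A(\tfrac12)\le2\int_{1/2}^1A\le8W.
$$
By symmetry the same bound holds on $[T-\frac12,T]$.

Between these two intervals $\sigma\ge1/(2\pi)$, so Lemma 1(3) gives $|A'|\le K(\sqrt{AJ}+J)$. The Cauchy–Schwarz inequality yields (3) for $U\subseteq[0,T]$. Other intervals of length at most $1$ are handled by reflection.

For $s,t\in[0,T]$, let $B$ be the maximum of $A$ between them. By (3),
$$
B\le A(s)+K\sqrt{W|t-s|B}+KW\le A(s)+\tfrac12B+KW(1+|t-s|),
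$$
which gives (4). Folding $\mathbb R$ onto $[0,T]$ preserves $A$ and does not increase distances, so (4) holds on $\mathbb R$.

Taking $s=0$ and using symmetry gives (5). Since $A(T)=1$, the lower bound on $W$ follows. ∎

The next lemma bounds $A$ at a complex point by its value at a nearby real point.

**Lemma 4.** *For real $t$ and $y$ there is a real $t'$ with $|t'-t|\le|y|$ and $|A(t+iy)|\le e^{y^2/2}A(t')$.*

*Proof.* Put $u=t/\sqrt c$, $v=y/\sqrt c$ and $p=p(t+iy)$. Then
$$
|p|=\tfrac12(\cosh v-\cos u),\qquad|1-p|=\tfrac12(\cosh v+\cos u).
$$
Since all $\theta_z\ge0$, the triangle inequality gives $|a(p)|\le(\cosh v)^ca(\tilde p)$, where $1-2\tilde p=\cos u/\cosh v$.

Let $\gamma=\arctan\sinh|v|$, so that $\gamma\le|v|$ and $\cos\gamma=1/\cosh v$. The number $\cos u\cos\gamma$ is the mean of $\cos(u-\gamma)$ and $\cos(u+\gamma)$. It therefore equals $\cos u'$ for some $u'$ with $|u'-u|\le\gamma$. Take $t'=u'\sqrt c$ and use $\cosh v\le e^{v^2/2}$. ∎

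Functions with this growth are almost reproduced by a sinc kernel.

**Lemma 5.** *Let $f$ be entire with $|f(\zeta)|\le M(1+|\zeta|)^2e^{(\operatorname{Im}\zeta)^2/2}$. For $0<\delta<1$ and $\Omega\ge2$, put*
$$
k(x)=\frac{\sin\Omega x}{\pi x}\,e^{-\delta x^2/2}.
$$
*Then, with $K_\delta$ depending only on $\delta$,*
$$
\Big|f(0)-\int_{\mathbb R}fk\Big|\le K_\delta\,M\,\Omega\,e^{-\Omega^2/(2+2\delta)}.
$$

*Proof.* Let $H=\Omega/(1+\delta)\ge1$. Move the integral to the line $\operatorname{Im}\zeta=-H$, and write $\sin\Omega\zeta=(e^{i\Omega\zeta}-e^{-i\Omega\zeta})/(2i)$. Then move the term containing $e^{i\Omega\zeta}$ to $\operatorname{Im}\zeta=H$. The pole at $0$ contributes $f(0)$. Each of the two remaining integrands has modulus at most
$$
\frac{M(1+|x|+H)^2}{2\pi H}\,e^{-\delta x^2/2}\,e^{(1+\delta)H^2/2-\Omega H}.
$$
Integrating over $x$ proves the claim. ∎

We can now compare the peak of the payoff with its integral.

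**Proposition 1.** *As $W\to0$, uniformly in $c$ and in the attack,*
$$
\max J\le(1+o(1))\,\frac W\pi\sqrt{\ln(1/W)}.
$$

*Proof.* Let $L=\sqrt{\ln(1/W)}$, and let $t_0\in(0,T)$ maximize $J$. By symmetry we may assume that $\alpha=A(t_0)\le\frac12$. Put $M=\alpha+W$.

For $\zeta=x+iy$, Lemma 4 and (4) give $|A(t_0+\zeta)|\le KM(1+|\zeta|)e^{y^2/2}$. Cauchy's estimate on circles of radius $1/(1+|y|)$ then gives
$$
|A'(t_0+\zeta)|\le KM(1+|\zeta|)^2e^{y^2/2},\tag{6}
$$
and also $|A''(t_0+x)|\le KM$ for real $|x|\le1$.

*Case 1: $\alpha\le W\sqrt L$.* For real $|x|\le1$,
$$
0\le A(t_0+x)\le\alpha+xA'(t_0)+KMx^2.
$$
Taking $x=\pm\sqrt{\alpha/M}$ shows that $A'(t_0)^2\le K\alpha M$. Hence $J(t_0)\le\chi\le KM=o(WL)$.

*Case 2: $\alpha>W\sqrt L$.* Now $W=o(\alpha)$ and $M\le2\alpha$. By (5), both $t_0$ and $T-t_0$ tend to infinity, so $\sigma\to\infty$ on $U=[t_0-1,t_0+1]$. On $U$ we have $A=(1+o(1))\alpha$ by (3) and (4), and $|\Delta|=|A'|/\sigma=o(\alpha)$ by (6). Lemma 1(2) gives
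$$
(A')^2=(2+o(1))\,\alpha(1-\alpha)\,J\quad\text{uniformly on }U.\tag{7}
$$

Fix $0<\delta<1$, and apply Lemma 5 to $f(\zeta)=A'(t_0+\zeta)$ with $\Omega=(1+\delta)L$. There are three terms to estimate.

- The error in Lemma 5 is at most $K_\delta\,\alpha LW^{(1+\delta)/2}=o(\sqrt{\alpha W})$.
- For $j\ge1$, on $j\le|x|\le j+1$ we have $|k|\le e^{-\delta j^2/2}$. By (3) and (4), the integral of $|f|$ over this set is at most $K\sqrt{j\alpha W}$. So the range $|x|\ge1$ contributes at most $K_\delta\sqrt{\alpha W}$.
- We have $\int k^2\le\Omega/\pi$. By (7) and Cauchy–Schwarz, the range $|x|\le1$ contributes at most $\big((2+o(1))\alpha(1-\alpha)W\Omega/\pi\big)^{1/2}$.

Since $\Omega\to\infty$, the last bound dominates. Thus
$$
A'(t_0)^2\le(2+o(1))\,\alpha(1-\alpha)\,W\Omega/\pi.
$$
Using (7) at $t_0$, we get $J(t_0)\le(1+\delta+o(1))WL/\pi$. As $\delta$ was arbitrary, the proposition follows. ∎

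*Proof of Theorem 1.* Fix $\delta>0$. By Proposition 1 and (2), there is a $W_0>0$ such that
$$
C^s/C^s_{F^*}\le(1+\delta)\sqrt{c\ln(1/W)}\qquad\text{whenever }W\le W_0.
$$
Lemma 3 gives $\ln(1/W)\le\frac12\ln c+K$. If instead $W>W_0$, then $J\le\ln2$ and (2) bound the ratio by $\pi\sqrt c/W_0=o(\sqrt{c\ln c})$. ∎

### 3.2 Arbitrary encoders

The bound of Theorem 1 cannot be improved by changing the encoder, even if the attack is known to be deterministic.

**Theorem 2.** *For every bias distribution $F$ there is a deterministic attack with*
$$
C^s(\theta)\ge(1-o(1))\sqrt{\tfrac12\,c\ln c}\ \,C^s_F(\theta),
$$
*where $o(1)\to0$ as $c\to\infty$, uniformly in $F$.*

*Proof.* We construct attacks whose payoff has a narrow peak at a prescribed bias $q$, and then average over $q$. Fix $0<\varepsilon<\frac1{10}$. Implied constants may depend on $\varepsilon$, but not on $p$, $q$ or $F$.

*Step 1: the shape of the peak.* Choose a smooth even function $\psi$ with values in $[0,1]$, supported in $[-1,1]$ and vanishing near $0$, such that $\int\psi\ge2-2\varepsilon$. Then $\kappa(x)=\int\psi(s)\cos(sx)\,ds$ is a Schwartz function. By Plancherel's theorem,
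$$
\int\kappa^2=2\pi\int\psi^2\le2\pi\kappa(0)\le\frac{\pi\,\kappa(0)^2}{1-\varepsilon}.\tag{8}
$$
Put $\eta=c^{-1/4+\varepsilon}$ and $\Omega^2=(\frac12-4\varepsilon)\ln c$, and define
$$
g(x)=\eta\int\psi(s)\,e^{\Omega^2s^2/2}\,\frac{\sin(\Omega sx)}{\Omega s}\,ds.
$$
For a standard normal variable $G$ we have
$$
\mathbb E\,g'(x+G)=\eta\,\kappa(\Omega x).\tag{9}
$$
Moreover $\eta e^{\Omega^2/2}=c^{-\varepsilon}$. Estimating directly for $|x|\le1$, and integrating by parts twice for $|x|>1$, we obtain
$$
|g^{(j)}(x)|\le\frac{O(\Omega^7c^{-\varepsilon})}{1+x^2}=\frac{o(1)}{1+x^2}\qquad(0\le j\le4).\tag{10}
$$

*Step 2: the attack.* Let $q\in[2\varepsilon,1-2\varepsilon]$ and $\sigma_q^2=cq(1-q)$. Let $r$ be the continuous function that is $0$ below $q-\varepsilon$, is $1$ above $q+\varepsilon$, and is linear in between. Set
$$
\rho_z=r(z/c)+g\Big(\frac{z-cq}{\sigma_q}\Big)\,\mathbf 1\{|z/c-q|\le\varepsilon/2\}.
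$$
Where the indicator is $1$ we have $\frac14\le r\le\frac34$. So for large $c$ the vector $\rho$ is an attack. Also, $\rho_z$ is within a factor $2$ of $r(z/c)$, and $1-\rho_z$ is within a factor $2$ of $1-r(z/c)$. Let $\theta^q$ be the rounding of $\rho$, and let $J_q(p)$ be its scaled payoff.

Put $\tau=\sqrt{(\ln c)/c}$. If $|p-q|>\varepsilon+\tau$, Hoeffding's inequality gives $\min(a,1-a)\le c^{-2}$, so $J_q(p)\le h(a)=O(1/c)$. In Steps 3 and 4 we assume $|p-q|\le\varepsilon+\tau$. Then $\sigma$ and $\sigma_q$ both have order $\sqrt c$.

*Step 3: the influence of one colluder.* Let $Z'$ be binomial with parameters $c-1$ and $p$, and put
$$
V=\frac{Z'-cq}{\sigma_q},\qquad x=\frac{c(p-q)}{\sigma_q}.
$$
For the attack $\rho$ we have $\Delta=\mathbb E[\rho_{Z'+1}-\rho_{Z'}]$. The function $r$ contributes $O(1/c)$ to this. By (10), dropping the indicator costs $O(1/c)$, as does replacing the difference of $g$ by a derivative. By Lemma 2, rounding also changes $\Delta=m_1/\sigma$ by $O(1/c)$. Hence, for $\theta^q$,
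$$
\sigma_q\Delta=\mathbb E\,g'(V)+O(c^{-1/2}).
$$

The variable $V$ has mean $x+O(c^{-1/2})$. Its variance $v$ is bounded and satisfies $v=1+O((1+|x|)c^{-1/2})$. Also, $V-\mathbb EV$ is a sum of $c-1$ independent terms of size $O(c^{-1/2})$, and $g^{(4)}$ is bounded. Lindeberg's replacement argument therefore gives
$$
\mathbb E\,g'(V)=\mathbb E\,g'(x+\sqrt v\,G)+O(c^{-1/2}).
$$
For bounded $v$, (10) implies
$$
\partial_v\,\mathbb E\,g'(x+\sqrt v\,G)=\tfrac12\,\mathbb E\,g'''(x+\sqrt v\,G)=O\Big(\frac1{1+x^2}\Big).
$$
So we may replace $v$ by $1$ at a cost of $O(c^{-1/2})$. By (9),
$$
\sigma_q\Delta=\eta\,\kappa(\Omega x)+O(c^{-1/2}).\tag{11}
$$

*Step 4: the payoff.* If $|p-q|\le c^{-1/4}$, then $a\to\frac12$, $\Delta\to0$ and $\sigma/\sigma_q\to1$. Lemma 1(2) and (11) give
$$
J_q(p)=(2+o(1))\big(\eta\,\kappa(\Omega x)+O(c^{-1/2})\big)^2.
$$
In particular,
$$
c\,C^s(\theta^q)\ge J_q(q)=(2+o(1))\,\eta^2\kappa(0)^2.\tag{12}
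$$

If $p<q-c^{-1/4}$, then $|x|\ge c^{1/4}$, so (11) gives $m_1=O(c^{-1/2})$. By Lemma 2 and the Lipschitz continuity of $r$,
$$
\tfrac12r(p)-O(c^{-1/2})\le a\le\tfrac23,\qquad m_2\le2r(p)+O(c^{-1/2}).
$$
Lemma 1(1) gives $J_q(p)\le3\min(m_1^2/a,\,m_2)$. Use the first term when $r(p)$ exceeds a large multiple of $c^{-1/2}$, and the second otherwise. This yields $J_q(p)=O\big(1/(\sqrt c+c\,r(p))\big)$. For $p>q+c^{-1/4}$ the same argument applies to $1-\theta^q$ and $1-r$.

Altogether, for large $c$ and $|p-q|\le\varepsilon+\tau$,
$$
J_q(p)\le(2+\varepsilon)\,\eta^2\kappa(\Omega x)^2\,\mathbf 1\{|p-q|\le c^{-1/4}\}+O\Big(\frac1{\sqrt c+c\,(\varepsilon-|p-q|)_+}\Big).\tag{13}
$$

*Step 5: averaging.* Draw $q$ from $F^*$ conditioned on $[2\varepsilon,1-2\varepsilon]$. Its density is $1/(\mu_\varepsilon\pi\sqrt{q(1-q)})$, where $\mu_\varepsilon\to1$ as $\varepsilon\to0$. Fix any $p\in[0,1]$.

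The last term of (13) and the range $|p-q|>\varepsilon+\tau$ together contribute $O(c^{-1}\ln c)$ to $\mathbb E_qJ_q(p)$. In the first term of (13) we change variables, using $|dx/dq|=(1+o(1))\sqrt{c/(q(1-q))}$. With (8) this gives
$$
\mathbb E_qJ_q(p)\le\frac{(2+\varepsilon+o(1))\,\eta^2\kappa(0)^2}{\mu_\varepsilon(1-\varepsilon)\,\Omega\sqrt c}+O\Big(\frac{\ln c}c\Big).\tag{14}
$$
The error term is negligible, because $\eta^2/\sqrt c=c^{-1+2\varepsilon}$.

Now integrate (14) over $p$ with respect to $F$. For some $q$, the quantity $c\,C^s_F(\theta^q)$ is at most the right-hand side of (14). By (12), this attack satisfies
$$
C^s(\theta^q)\ge\Big(\frac{2\mu_\varepsilon(1-\varepsilon)}{2+\varepsilon}-o(1)\Big)\sqrt{(\tfrac12-4\varepsilon)\,c\ln c}\ \,C^s_F(\theta^q).
$$
Letting $\varepsilon\to0$ completes the proof. ∎

The three deterministic attacks in [1] have partially informed capacities that scale numerically as $c^{-3/2}$. Other deterministic attacks come within a logarithm of the order $c^{-2}$ of the interleaving attack.

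**Corollary 1.** *For every $F$ there is a deterministic attack with $C^s_F(\theta)=O(c^{-2}\ln c)$, where the implied constant is absolute.*

*Proof.* Repeat Steps 2–5 with $g=0$ and $\varepsilon=\frac1{20}$. Only the error term of (14) remains. ∎

## 4 Joint versus simple decoding

In this section the distributor is fully informed.

### 4.1 Deterministic attacks

For a deterministic attack we have $I(Z;Y|P=p)=h(a)$, and $a$ takes the value $\frac12$. Hence $C^j=(\ln2)/c$, as noted in [1]. It remains to minimize the simple capacity.

**Theorem 3.** *Every deterministic attack with $c\ge2$ satisfies*
$$
C^s(\theta)\ge e^{-1-1/(3c)}\sqrt{2/\pi}\ c^{-3/2}.
$$
*There are deterministic attacks with $C^s(\theta)\sim e^{-1}\sqrt{2/\pi}\,c^{-3/2}$. Consequently, the largest value of $C^j/C^s$ over deterministic attacks is asymptotically $e\ln2\,\sqrt{\pi c/2}$.*

The lower bound comes from the first index at which the attack outputs a $1$. To match it, we let the density of ones grow so slowly that they locally form an arithmetic progression. The following lemma shows that no such progression gives a higher peak than an isolated $1$.

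**Lemma 6.** *Let $\Lambda\subset\mathbb R$ be a single point or a translate of $s\mathbb Z$ with $s>0$, and put $S_j=\sum_{\xi\in\Lambda}\xi^j\varphi(\xi)$. Then $S_1^2/S_0\le2\varphi(\sqrt2)$.*

*Proof.* Let $x$ be a point of $\Lambda$ nearest to $0$. After reflecting we may assume $x\ge0$. Clearly $S_0\ge\varphi(x)$. We claim that
$$
0\le S_1\le x\varphi(x).
$$
This is immediate for a single point. For a progression with $x\in\{0,s/2\}$ we have $S_1=0$.

Otherwise $0<x<s/2$. Start a Brownian motion at $x$. Its hitting time of $0$, restricted to the event that it reaches $0$ before $s/2$, has density
$$
t^{-3/2}\sum_{k\in\mathbb Z}(x+ks)\,\varphi\Big(\frac{x+ks}{\sqrt t}\Big).
$$
Without the restriction the density is $t^{-3/2}x\,\varphi(x/\sqrt t)$. Both formulas are in [15, Section 2.8]. The two densities are continuous, and the first lies between $0$ and the second. Taking $t=1$ proves the claim.

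Hence $S_1^2/S_0\le x^2\varphi(x)\le2\varphi(\sqrt2)$. ∎

*Proof of Theorem 3.* *Lower bound.* Let $z\ge1$ be the least index with $\theta_z=1$. Choose $p<z/c$ such that $c\,d(z/c\,\|\,p)=1$. Then
$$
a\ge b_z(p)=e^{-1}b_z(z/c),\qquad\mathbb P(X_1=1|Y=1)=\frac{\mathbb E[Z|Y=1]}c\ge\frac zc .
$$
Keeping only the contribution of $Y=1$ to the mutual information, we get
$$
J\ge c\,a\,d(z/c\,\|\,p)\ge e^{-1}b_z(z/c).
$$
If $z=c$, then $b_z(z/c)=1$ and we are done. Otherwise put $v=z(c-z)/c\in[\frac12,\frac c4]$. Stirling's bounds give
$$
b_z(z/c)\ge\frac{e^{-1/(12v)}}{\sqrt{2\pi v}}\ge e^{-1/(3c)}\sqrt{\frac2{\pi c}},
$$
since the middle expression is decreasing for $v\ge\frac16$.

*Upper bound.* Let $w=c^{7/8}$. Define $r(y)=0$ for $y\le(c-w)/2$ and $r(y)=1$ for $y\ge(c+w)/2$. In between, let
$$
r(y)=\sin^2\Big(\frac\pi4+\frac{\pi(y-c/2)}{2w}\Big).
$$
Both $\sqrt r$ and $\sqrt{1-r}$ have Lipschitz constant $\pi/(2w)$. Let $\theta$ be the rounding of $\rho_z=r(z)$.

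Since $2\varphi(\sqrt2)=e^{-1}\sqrt{2/\pi}$, it suffices to show that
$$
\limsup\sqrt c\,J\le2\varphi(\sqrt2)
$$
along every sequence of biases $p=p_c$. We may pass to subsequences freely.

If $|cp-c/2|\ge w$, then $\min(a,1-a)\le e^{-w^2/(2c)}$, and $J\le h(a)$ is negligible. So assume $|cp-c/2|<w$, which gives $\sigma\sim\sqrt c/2$. We may also assume $r_0=r(cp)\le\frac12$. Otherwise we replace $(\theta,\rho,r)$ by $(1-\theta,1-\rho,1-r)$, which preserves $J$, the Lipschitz bound and the conclusions of Lemma 2.

Put $\lambda=\pi\sigma/(2w)$. Then $\sigma\lambda^2\to0$, and
$$
|\rho_z-r_0|\le2\lambda\sqrt{r_0}\,|\xi_z|+\lambda^2\xi_z^2.\tag{15}
$$
Pass to a subsequence along which $\sigma r_0\to\nu\in[0,\infty]$.

*Case 1: $\nu=\infty$.* By (15) and Lemma 2, we have $a\sim r_0$ and $m_1=O(\lambda\sqrt{r_0}+1/\sigma)$. Therefore
$$
\sigma J\le\sigma\chi=O\Big(\sigma\lambda^2+\frac1{\sigma r_0}\Big)\to0.
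$$

*Case 2: $\nu<\infty$.* By (15), $\sigma\rho_z\to\nu$ uniformly for bounded $\xi_z$, and $\sigma\rho_z=O(1+\xi_z^2)$ for all $z$. Consider the set $\Xi=\{\xi_z:\theta_z=1\}$.

By Lemma 2, an interval containing no ones of $\theta$ has $\rho$-sum less than $1$, and an interval containing two ones has $\rho$-sum greater than $1$. If $\nu>0$, the gaps of $\Xi$ in any bounded range therefore tend to $1/\nu$. If $\nu=0$, any bounded range eventually contains at most one point of $\Xi$. Along a further subsequence, $\Xi$ thus converges locally to a set $\Lambda$ that is empty, a single point, or a translate of $\nu^{-1}\mathbb Z$.

Lemma 2 also shows that $\Xi$ has $O(1+k^2)$ points in $[k,k+1]$. Since $p\to\frac12$, Stirling's formula gives $\sigma b_z(p)\le Ke^{-\xi_z^2/K}$ for all $z$, and $\sigma b_z(p)-\varphi(\xi_z)\to0$ uniformly for bounded $\xi_z$. By dominated convergence,
$$
\sigma m_j\to S_j\qquad(j=0,1,2).
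$$
If $\Lambda$ is empty, then $\sigma J\le\sigma m_2/(1-a)\to0$. Otherwise $S_0>0$, $a\to0$ and $\Delta/a=m_1/(\sigma m_0)\to0$. Lemma 1(2) and Lemma 6 then give
$$
\sigma J\to\frac{S_1^2}{2S_0}\le\varphi(\sqrt2).
$$
As $\sigma\sim\sqrt c/2$, this is the required bound. ∎

### 4.2 Arbitrary attacks

With randomization, the pirates can add a dependence on the parity of $Z$ to the interleaving attack. A joint decoder can exploit this dependence, while the simple payoff hardly changes.

**Theorem 4.** *As $c\to\infty$, the supremum of $C^j(\theta)/C^s(\theta)$ over all attacks is asymptotically $2c\ln2$.*

*Proof.* *Upper bound.* We have $C^j\le(\ln2)/c$, so it suffices to show that $C^s\ge(1-o(1))/(2c^2)$. This is the bound of Huang and Moulin [6]. We include a short argument that needs no regularity assumption.

We may assume $\max J\le1/c$, so that $W\le\pi/\sqrt c$. Fix $\varepsilon>0$. Wherever $\varepsilon\le A\le1-\varepsilon$, (5) shows that $\sigma\to\infty$, and hence $|\Delta|=|m_1|/\sigma\to0$. At such points Lemma 1(2) gives
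$$
\frac{|A'|}{\sqrt{A(1-A)}}\le(1+o(1))\sqrt{2\max J}.
$$
Integrating over an interval on which $A$ passes from $\varepsilon$ to $1-\varepsilon$, we get
$$
\pi-4\arcsin\sqrt\varepsilon\le(1+o(1))\,\pi\sqrt{2c\max J}.
$$
Letting $\varepsilon\to0$ gives $\max J\ge(1-o(1))/(2c)$.

*Lower bound.* Fix $0<\varepsilon<\frac12$, put $\beta=\frac12-\varepsilon$, and choose an integer $k\ge2$ with $4(1-\varepsilon^2)^{k-1}\le1$. Writing $(z)_k$ for the falling factorial, define
$$
\theta_z=\frac zc+(-1)^z\,\beta\,4^k\,\frac{(z)_k\,(c-z)_k}{(c)_{2k}}.
$$
With $x=z/c$, the second term has modulus at most $(1+o(1))\beta\,(4x(1-x))^k$. For large $c$ this is at most $\min(x,1-x)$. When $|x-\frac12|\le\varepsilon/2$ this follows from the choice of $\beta$, and otherwise it follows from the choice of $k$. So $\theta$ is an attack.

The binomial theorem gives
$$
a=p+(-1)^k\beta\,(4p(1-p))^k(1-2p)^{c-2k}.
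$$
The derivative of the second term is $O(c^{1-k})$ uniformly on $[0,1]$. Hence, uniformly in $p$,
$$
c\Delta\to1,\qquad a\sim p,\qquad1-a\sim1-p.
$$
Let $p\le\frac12$. Then $a_0=a-p\Delta\sim p$ and $1-a_1\sim1-p$, so every $y\in[a_0,a_1]$ satisfies $y(1-y)\ge a_0(1-a_1)\sim p(1-p)$. By (1), $J\le(1+o(1))/(2c)$. The case $p\ge\frac12$ is the same. Thus $C^s\le(1+o(1))/(2c^2)$.

At $p=\frac12$ we have $a=\frac12$, and $|\theta_Z-\frac12|\to\beta$ in probability. Therefore
$$
c\,C^j\ge\ln2-h(\varepsilon)-o(1).
$$
Letting $\varepsilon\to0$ completes the proof. ∎

## 5 Discussion

**The arcsine distribution.** The usual argument for $F^*$ is that it performs best against the strongest attack. Theorems 1 and 2 give a second argument: for simple decoders, it asymptotically minimizes the largest loss relative to an encoder tailored to the attack. In group testing terms, tests with arcsine biases form an asymptotically optimal bias-based design for separate decoding when all that is known in advance is $\theta_0=0$ and $\theta_c=1$.

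**The marking assumption.** The constant $\frac12$ under the square root is the exponent in the bound $W\ge c^{-1/2}/K$. Theorem 1 fails without the marking assumption. To see this, write $p=\sin^2(u/2)$ and let
$$
S=\sum_{k=1}^c\frac{\sin(k\pi/2)\cos(ku)}{k}.
$$
This is a polynomial of degree at most $c$ in $p$. So for small $\eta$, the function $a=\frac12+\eta S$ comes from some $\theta\in[0,1]^{c+1}$. As $\eta\to0$, Lemma 1(2) makes $J$ proportional to $(dS/du)^2$, whose maximum is $\lceil c/2\rceil^2$ and whose mean is $\frac12\lceil c/2\rceil$. The ratio $C^s/C^s_{F^*}$ thus tends to $2\lceil c/2\rceil\ge c$.

**Scope and further questions.** Apart from the lower bound in Theorem 3, our theorems are asymptotic in $c$, and we have not estimated how fast the limits are approached. They concern bias-based encoders, so they do not limit designs that correlate different segments. Two natural next steps are to find the corresponding constants for larger alphabets, and to decide whether the logarithm in Corollary 1 can be removed.
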